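# Mobile Data Contracts with Time Flexibility under Arbitrary Type Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Yu, Lok and Gao study a service provider who screens consumers with Gaussian demand by offering $K$ data plans with different billing periods. They prove that the profit is unimodal in each group boundary when the type density satisfies a differential inequality. This supports a local search, but gives no bound on its distance from the optimum. We obtain global guarantees in the same model, with a convex increasing cost and no condition on the distribution of the (positive) types. First, a dynamic program built on exact scalar concave maximizations finds the best $K$-plan contract for finitely many types, and approximates it to any relative accuracy otherwise. Second, $O(\varepsilon^{-1}\ln(1+\sqrt{\varepsilon\Lambda}))$ plans always earn a $1-\varepsilon$ fraction of the unrestricted optimum, where $\Lambda$ is logarithmic in the normalized gap between the data cap and the mean demand. For linear cost and $\varepsilon<1/32$, this is tight up to an absolute constant. Third, when the cap equals the mean demand, $K$ plans lose at most a fraction $\tan^2(\pi/(4K))$. If the cost is also linear, the worst-case loss is asymptotic to $\pi^2/(48K^2)$.

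## 1 Introduction

### 1.1 Background and Motivation

A long billing period lets a consumer offset heavy months against light ones. Wei, Yu, Lok and Gao [1] use this effect for screening. A consumer's private type $\sigma$ is the standard deviation of his demand. The service provider (SP) divides the types into $K$ groups and offers each group a period and a price.

The main result of [1] on this problem is its Theorem 3. Suppose the type density $g$ and distribution function $G$ satisfy

$$\frac{2g^2(\sigma)-g'(\sigma)G(\sigma)}{g(\sigma)}\ \ge\ \frac{3-2\sqrt2}{\sigma}\,G(\sigma).\tag{1}$$

Then, for fixed periods, the profit is unimodal in each group boundary. The authors use this to optimize periods and boundaries in turn.

This leaves three questions open. What can be done when (1) fails? Can periods and boundaries be optimized jointly? How much profit does the restriction to $K$ plans cost?

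### 1.2 Key Results and Contributions

When the cap differs from the mean demand, the unimodality statement cannot be extended beyond (1) (Proposition 2). We therefore replace it by global guarantees. Throughout, the cost is convex and increasing, and types follow an arbitrary distribution on $(0,\infty)$.

1. *Global Optimization:* For $n$ types, the best $K$-item contract is found with $O(n^2)$ exact scalar concave maximizations and $O(Kn^3)$ further operations. Run on quantiles, the same method is an approximation scheme for every distribution (Theorem 1).
2. *Number of Items:* For every distribution, $61\,\varepsilon^{-1}\ln(1+\sqrt{\varepsilon\Lambda})$ items earn a $1-\varepsilon$ fraction of the unrestricted optimum. The parameter $\Lambda$, defined in (5), does not depend on the distribution. For linear cost and $\varepsilon<1/32$, the worst case needs this many items up to an absolute constant (Theorem 2).
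3. *Sharp Constant:* When the cap equals the mean demand, four items earn at least $96\%$ of the optimum for every distribution. If the cost is also linear, the worst-case relative loss is $(1+o(1))\pi^2/(48K^2)$ (Theorem 3).

### 1.3 Related Literature on Limited Menus

Wang, Gao and Huang [2], [3] study time flexibility through rollover rules and menus of data caps, rather than menus of periods.

Losses of order $1/K^2$ in nonlinear pricing go back to Wilson [4]. In the model of Mussa and Rosen [5], Wong [6] proves an $O(1/K^2)$ loss, diminishing returns in $K$, and, under his assumptions, a two-thirds guarantee for two items. Bergemann *et al.* [7], [8] derive the same rate through quantization. Kerkkamp *et al.* [9] find optimal partitions of the types in specific contracting models. In a two-sided model with valuations linear in quality, Liu, Ma and Xiao [10] give a dynamic program with additive loss $O(1/K)$. They also show that their model admits no positive relative guarantee depending on $K$ alone.

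Thus neither the exponent $2$ nor the use of dynamic programming is new. Our main contribution is a relative bound that is uniform over all distributions in the model of [1], together with matching lower bounds for linear cost. To our knowledge, it does not follow from these works. When the cap differs from the mean, type and period do not enter the valuation as a product, so a group cannot be summarized by a scalar virtual type.

We borrow virtual surplus from [5], [11]. The change of variables and the mean squared error $h^2/12$ in Section 5 are standard in quantization [12].

Section 2 gives the model and Section 3 the algorithm. Section 4 bounds the number of items, and Section 5 treats a cap equal to the mean. Section 6 concludes. The propositions and lemmas are proved in the appendices.

## 2 System Model

### 2.1 Service Provider Modeling

An item $(t,p)$ has period $t>0$, data cap $tq$, and price $p$ per unit time. It costs the SP $C(t)=C_0+W(t)$ per unit time. We always assume that $W$ is convex and continuous on $[0,\infty)$, that $W(0)=0$, and that $W'$ is continuous and positive on $(0,\infty)$.

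### 2.2 Consumer Modeling

A type-$\sigma$ consumer has Gaussian demand with mean $\mu$ and standard deviation $\sigma$ per unit time. With $Z$ standard normal and $\alpha>0$, his valuation is

$$V(\sigma,t)=\alpha\Big(\mu-\mathbb E\big(\sigma Z/\sqrt t-(q-\mu)\big)^+\Big).\tag{2}$$

The population has mass one, and $G$ is any distribution function on $(0,\infty)$.

Put $d=|q-\mu|$, $m=\alpha\min\{\mu,q\}-C_0$ and $z=z(s,t)=d\sqrt t/s$. Differentiating (2) in $\sigma$ shows that the surplus $S=V-C$ is

$$S(\sigma,t)=m-W(t)-\int_0^\sigma v(s,t)\,ds,\qquad v(s,t)=\frac{\alpha\, e^{-z^2/2}}{\sqrt{2\pi t}}.\tag{3}$$

Let $\kappa(s,t)=\frac1{2t}+\frac{d^2}{2s^2}=\frac{1+z^2}{2t}$. Direct calculation gives

$$v_t=-\kappa v,\qquad v_{tt}=\Big(\kappa^2+\frac1{2t^2}\Big)v\le\frac{3+z^2}{2t}\,\kappa v,\qquad V_t=\frac{\sigma v(\sigma,t)}{2t}.\tag{4}$$

The functions $v$, $\kappa$ and $v_{tt}$ are positive and decreasing in $t$, and $\kappa$ is nonincreasing in $s$. Also $V_\sigma<0<V_{\sigma t}=\kappa v$.

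We assume $m>0$, since otherwise no sale is profitable, and define

$$\theta=\alpha d/m,\qquad \Lambda=\ln(e+\theta)\ge1.\tag{5}$$

From now on money is measured in units of $m$. Hence $m=1$ and $\theta=\alpha d$.

### 2.3 Contract Formulation

A contract with $n$ items consists of boundaries $0=\sigma_0<\sigma_1\le\dots\le\sigma_n$ and periods $0<t_1\le\dots\le t_n$, with prices

$$p_n=V(\sigma_n,t_n),\qquad p_i=p_{i+1}+V(\sigma_i,t_i)-V(\sigma_i,t_{i+1}).\tag{6}$$

Group $i$ is $(\sigma_{i-1},\sigma_i]$, and types above $\sigma_n$ do not buy. Write $G_i=G(\sigma_i)$ and $N_i=G_i-G_{i-1}$. As in [1], the profit $R=\sum_iN_i(p_i-C(t_i))$ has the two forms

$$R=\sum_{i=1}^nG(\sigma_i)D_i(\sigma_i)=\sum_{i=1}^nP_i(t_i).\tag{7}$$

Here, with the convention $S(\cdot,t_{n+1})=0$,

$$D_i(\sigma)=S(\sigma,t_i)-S(\sigma,t_{i+1}),\qquad P_i(t)=G_iS(\sigma_i,t)-G_{i-1}S(\sigma_{i-1},t).$$

Adjacent groups with equal periods can be merged without changing $R$.

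Let $R_K$ be the supremum of (7) over contracts with at most $K$ items, including the empty contract, and let $R_\infty=\sup_KR_K$. For fixed $\alpha,\mu,q,C$, the worst-case loss and the number of items needed are

$$\mathcal L_K=\sup_{G:\,R_\infty>0}\Big(1-\frac{R_K}{R_\infty}\Big),\qquad K^*(\varepsilon)=\min\{K\ge1:\mathcal L_K\le\varepsilon\}.$$

## 3 Contract Feasibility and Optimality

### 3.1 Feasibility

By [1, Theorem 2], ordered periods with the prices (6) satisfy incentive compatibility (IC) and individual rationality (IR) for every type in every group. This statement does not involve $G$. Other menus do no better.

**Proposition 1.** *Let every type choose optimally among the items of a menu and the option of not buying. The profit is at most $R_K$ if the menu has at most $K$ items. It is at most $R_\infty$ for any menu, finite or infinite.*

### 3.2 Optimality

With the periods fixed, each boundary other than the last enters (7) through a function $Q(\sigma)=G(\sigma)(S(\sigma,t)-S(\sigma,t'))$. Condition (1) is necessary for all such functions to be unimodal.

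**Proposition 2.** *Let $q\ne\mu$. Suppose that $g$ is positive and continuously differentiable near $\bar\sigma>0$, and that (1) fails at $\bar\sigma$. Then there are periods $t<t'$ and a linear $W$ for which $Q$ has a strict local minimum at $\bar\sigma$.*

We therefore work with the second form in (7). If $N_i>0$, then $P_i=N_iJ_i$, where $J_i$ is the virtual surplus

$$J_i(t)=1-W(t)-\ell_i(t),\qquad \ell_i(t)=\int_0^\infty\nu_i(s)v(s,t)\,ds.$$

The weight $\nu_i$ equals $1$ on $(0,\sigma_{i-1}]$, equals $G_i/N_i\ge1$ on $(\sigma_{i-1},\sigma_i]$, and vanishes above $\sigma_i$. The function $J_i$ is strictly concave, and tends to $-\infty$ as $t\to0$ and as $t\to\infty$. Hence $t_i$ maximizes it if and only if

$$W'(t_i)=\int\nu_i(s)\kappa(s,t_i)v(s,t_i)\,ds.\tag{8}$$

**Definition 1.** A contract is *reduced* if every $N_i$ is positive, $t_1<\dots<t_n$, each $t_i$ maximizes $J_i$ on $(0,\infty)$, and $J_n(t_n)\ge0$.

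**Lemma 1.** *For every contract with positive profit, there is a reduced contract that uses a subset of its boundaries and earns at least as much.*

Lemma 1 leads to the following algorithm.

> **Algorithm 1: Joint choice of boundaries and periods**
>
> The input is $K$ and candidates $0=\xi_0<\xi_1<\dots<\xi_n$ with distinct values of $G$.
>
> 1. For $0\le a<b\le n$, maximize $G(\xi_b)S(\xi_b,t)-G(\xi_a)S(\xi_a,t)$ over $t>0$. Call the maximizer $t_{ab}$ and the maximum $w_{ab}$.
> 2. Set $F_1(0,b)=w_{0b}$, and $F_1(a,b)=-\infty$ for $a>0$.
> 3. For $k=2,\dots,K$ and $b<c$, set $F_k(b,c)=w_{bc}+\max\{F_{k-1}(a,b):a<b,\ t_{ab}\le t_{bc}\}$, with $\max\emptyset=-\infty$.
> 4. Trace back the largest entry of $F_1,\dots,F_K$ and price it by (6). If no entry is positive, return the empty contract.

The algorithm uses $O(n^2)$ scalar concave maximizations, which we treat as exact, and $O(Kn^3)$ further operations.

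**Theorem 1.** *Let $\hat R$ be the profit of the output of Algorithm 1.*

*(a) If $G$ has finite support and the candidates are its atoms, then $\hat R=R_K$.*

*(b) Let $G$ be arbitrary and $0<\eta<1$. Take as candidates the distinct quantiles $\min\{\sigma:G(\sigma)\ge(1-\eta)^l\}$, $l=1,\dots,n$. Then*

$$\hat R\ge(1-\eta)R_K-(1-\eta)^n.$$

*In particular, if $R_K>0$ and $n\ge\eta^{-1}\ln(1/(\eta R_K))$, then $\hat R\ge(1-2\eta)R_K$.*

*Proof.* Every chain considered by the algorithm has ordered periods, so it is a contract. Every reduced contract with at most $K$ items and candidate boundaries is such a chain. By Lemma 1, the output is optimal among all contracts with at most $K$ items and candidate boundaries.

Now take any reduced contract with $k\le K$ items. Since $\nu_i\ge1$ on $(0,\sigma_i]$, we have

$$S_t(\sigma_i,t_i)\le J_i'(t_i)=0,\qquad S(\sigma_k,t_k)\ge J_k(t_k)\ge0.$$

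As $S$ is concave in $t$, it follows that $D_i(\sigma_i)\ge0$ for all $i$. By (3), each $D_i$ is decreasing.

For (a), move each boundary down to the largest atom not exceeding it. This preserves $G(\sigma_i)$ and does not decrease $D_i(\sigma_i)$.

For (b), delete the initial items with $G_i<(1-\eta)^n$. This removes their terms from the first sum in (7). Those terms total at most

$$(1-\eta)^n\sum_iD_i(\sigma_1)=(1-\eta)^nS(\sigma_1,t_1)\le(1-\eta)^n.$$

Move each remaining boundary down to the largest candidate not exceeding it. It retains at least a fraction $1-\eta$ of $G(\sigma_i)$, and $D_i(\sigma_i)$ does not decrease. Taking the supremum over reduced contracts proves both parts. ∎

## 4 Group Division with a Limited Number of Items

We next compare $R_K$ with $R_\infty$.

**Theorem 2.** *For $0<\varepsilon\le1$, let $\Psi=\varepsilon^{-1}\ln(1+\sqrt{\varepsilon\Lambda})$.*

*(a) For every cost as in Section 2.1, $K^*(\varepsilon)\le61\,\Psi$.*

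*(b) If $W$ is linear and $\varepsilon<1/32$, then $K^*(\varepsilon)\ge\Psi/192$.*

Throughout this section, $x=\sqrt{\varepsilon\Lambda}$.

### 4.1 Structure of Reduced Contracts

Fix a reduced contract with profit $R$. The key fact is that later groups have a larger virtual shortfall $\ell_i(t_i)$, even though they have longer periods.

**Lemma 2.** *For $i<k$,*

$$\kappa(\sigma_i,t_k)\big(\ell_k(t_k)-\ell_i(t_i)\big)\ge W'(t_k)-W'(t_i)\ge0.$$

Define

$$c_i=W(t_i)+\ell_i(t_i),\qquad u_i=3t_iW'(t_i),\qquad \zeta_i=\frac1{W'(t_i)}\int\nu_i(s)\,(z^2\kappa v)(s,t_i)\,ds.$$

Then $R=\sum_iN_i(1-c_i)$, and Lemma 2 gives $0<c_1<\dots<c_n\le1$. By (8), $\zeta_i$ is a weighted mean of $z^2$.

Convexity gives $W(t_i)\le t_iW'(t_i)$. Equation (8) and $\kappa\ge1/(2t_i)$ give $\ell_i(t_i)\le2t_iW'(t_i)$. Hence $c_i\le\min\{1,u_i\}$, and so

$$c_i^{3/2}/u_i\le\omega_i:=\min\{u_i,1/u_i\}^{1/2}.\tag{9}$$

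The next lemma bounds the loss from giving a group the period of a later group.

**Lemma 3.** *For $i<k$,*

$$J_i(t_i)-J_i(t_k)\le\min\Big\{c_k-c_i,\ \frac{3(3+\zeta_i)}{4u_i}(c_k-c_i)^2\Big\}.$$

An irregular distribution can make individual values $\zeta_i$ large. Their profit-weighted average is nevertheless bounded independently of $G$.

**Lemma 4.** $\displaystyle\sum_iN_i(1-c_i)\,\omega_i\,(3+\zeta_i)\le12\Lambda R.$

### 4.2 Merging the Groups

*Proof of Theorem 2(a).* By Lemma 1, it suffices to turn any reduced contract into one with at most $61\Psi$ items and profit at least $(1-\varepsilon)R$. Put

$$\gamma=\sqrt{\frac{\varepsilon}{18\Lambda}},\qquad \Gamma(c)=\max\Big\{\frac\varepsilon2(1-c),\ \gamma c^{3/4}(1-c)^{1/2}\Big\}.$$

Call group $n$ a leader and scan $i=n-1,\dots,1$. Let $k$ be the most recently chosen leader. If $c_k-c_i\le\Gamma(c_i)$, give group $i$ the period $t_k$. Otherwise make $i$ a leader. The new periods are ordered, and after merging there is one item per leader.

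*Loss.* By Lemma 3 and (9), the virtual surplus of group $i$ falls by at most

$$\tfrac\varepsilon2(1-c_i)+\tfrac34\gamma^2(1-c_i)\,\omega_i(3+\zeta_i).$$

By (7) and Lemma 4, the profit falls by at most $(\varepsilon/2+9\gamma^2\Lambda)R=\varepsilon R$.

It remains to count the leaders. The values $c<c'$ of consecutive leaders satisfy $c'-c>\Gamma(c)$.

*Leaders with $c\le1/2$.* Their gaps exceed $\varepsilon/4$, so there are at most $1+2/\varepsilon$ of them. Moreover, all but the lowest have $c>\varepsilon/4\ge\gamma^4$. For such a leader put $y=c^{1/4}\ge\gamma$. Then $c'>y^4(1+\gamma/(\sqrt2y))$. Since $(1+r)^{1/4}\ge1+(2^{1/4}-1)r$ on $[0,1]$, we get $(c')^{1/4}>y+\gamma/8$.

As $y\le2^{-1/4}$, the count is also at most $2+7/\gamma\le2+30x/\varepsilon$. Together, the two bounds give at most $2+\min\{2,30x\}/\varepsilon$ such leaders.

*Leaders with $c>1/2$.* Put $y=\sqrt{1-c}$ and $y'=\sqrt{1-c'}$. Then

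$$y-y'\ge\frac{c'-c}{2y}>\max\Big\{\frac{\varepsilon y}4,\frac\gamma4\Big\}\ge\frac\varepsilon8\Big(y+\frac\gamma\varepsilon\Big).$$

So each step multiplies $y+\gamma/\varepsilon$ by at most $1-\varepsilon/8$. Since $0\le y\le1/\sqrt2$ and $\varepsilon/(\sqrt2\gamma)=3x$, there are at most $1+\frac8\varepsilon\ln(1+3x)$ such leaders.

Finally, $x\ge\varepsilon$ gives $\Psi\ge\ln2$, so $3\le5\Psi$. The inequality $\ln(1+x)\ge x/(1+x)$ gives $\min\{2,30x\}\le32\ln(1+x)$. Also $\ln(1+3x)\le3\ln(1+x)$. The total is at most $(5+32+24)\Psi=61\Psi$. ∎

### 4.3 Worst-Case Distributions of the Consumer Types

Let $W(t)=wt$. Replacing $(t,\sigma)$ by $(wt,\sqrt w\,\sigma)$ leaves $V$ unchanged, so we may take $W(t)=t$.

**Lemma 5.** *Let $N_1,\dots,N_n>0$ sum to one, and let $0<t_1<\dots<t_n<1$. There are types $\sigma_1<\dots<\sigma_n$ with the following properties when $\sigma_i$ has mass $N_i$ and is the boundary of group $i$.*

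*(i) The period $t_i$ maximizes $J_i$, and $\ell_i(t_i)\le\min\{2t_i,4/\Lambda\}$.*

*(ii) If $0<\delta\le1-t_i$ and $|t-t_i|\ge\delta$, then $J_i(t_i)-J_i(t)\ge\frac\delta4\min\{1,\Lambda\delta/4\}$.*

For this distribution, Theorem 1(a) gives an optimal $K$-item contract with boundaries at atoms. Splitting its groups into single atoms does not change (7). Therefore

$$R_K\le\sup_{|T|\le K}\sum_iN_i\max_{t\in T}J_i(t)^+,\qquad R_\infty\ge\sum_iN_iJ_i(t_i).\tag{10}$$

*Proof of Theorem 2(b).* Suppose $\mathcal L_K\le\varepsilon$, and let $n=2K$.

*First distribution.* Take $N_i=1/n$, $t_i=i/(6n)$ and $\delta=1/(12n)$. By Lemma 5(i), $1/2\le J_i(t_i)\le1$. The intervals $(t_i-\delta,t_i+\delta)$ are disjoint, so any set of $K$ periods misses at least half of them. A type whose interval is missed loses at least the amount in Lemma 5(ii), whether or not it is served. By (10),

$$\mathcal L_K\ge\frac1{192K}\min\Big\{1,\frac\Lambda{96K}\Big\}.\tag{11}$$

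Hence $K\ge\min\{1,x\}/(192\varepsilon)$. This proves the claim when $x\le e-1$.

*Second distribution.* Let $x>e-1$. Put

$$\lambda=\frac{\ln x}K,\qquad y_i=e^{-i\lambda},\qquad t_i=1-y_i,\qquad N_i\propto\frac1{y_i}.$$

Then $y_i\ge1/(\varepsilon\Lambda)\ge8/\Lambda$, so Lemma 5(i) gives $y_i/2\le J_i(t_i)\le y_i$.

Let $\beta=\min\{1,\lambda\}$ and $\delta_i=\beta y_i/4$. The intervals $(t_i-\delta_i,t_i+\delta_i)$ are disjoint, because $\frac{1+\beta/4}{1-\beta/4}\le1+\beta\le e^\lambda$. A type whose interval is missed loses at least $\frac{\beta y_i}{16}\min\{1,\beta/(16\varepsilon)\}$, whether or not it is served. Since $N_iy_i$ is constant, (10) gives

$$\varepsilon\ge\mathcal L_K\ge\frac\beta{32}\min\Big\{1,\frac\beta{16\varepsilon}\Big\}.$$

Thus $\beta\le32\varepsilon<1$, so $\lambda=\beta$ and $K\ge\ln x/(32\varepsilon)$. As $1+x\le x^2$, this is at least $\Psi/64$. ∎

Theorem 2(a), the bound $\Psi\le\sqrt{\Lambda/\varepsilon}$, and (11), which holds for every $K$, give the following.

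**Corollary 1.** *For every cost as in Section 2.1, $\mathcal L_K\le61^2\Lambda/K^2$. If $W$ is linear and $K\ge\Lambda$, then $\mathcal L_K=\Theta(\Lambda/K^2)$ with absolute constants.*

For linear cost and fixed $\varepsilon<1/32$, Theorem 2 also shows that $K^*(\varepsilon)$ has order $\ln\ln\theta$ as $\theta\to\infty$. No fixed number of items reaches this accuracy for all parameter values.

## 5 Analysis of a Cap Equal to the Mean Demand

The constants in Theorem 2 are not optimized, and its upper bound is not informative for small $K$. When $q=\mu$ we obtain much more precise bounds.

**Theorem 3.** *Let $q=\mu$, and let the cost be as in Section 2.1.*

*(a) For every $K$, $\mathcal L_K\le\tan^2\frac{\pi}{4K}$. This remains true if the periods are confined to a suitable set of $K$ values that does not depend on $G$.*

*(b) $\limsup_{K\to\infty}K^2\mathcal L_K\le\pi^2/48$. If $W$ is linear, then $K^2\mathcal L_K\to\pi^2/48$.*

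In particular, four items earn at least $96\%$ of $R_\infty$, and eight earn at least $99\%$.

The function $W(t)+2tW'(t)$ increases continuously from $0$ to $\infty$. For $r>0$, let $\tau(r)$ be the period at which it equals $r^2$. Define

$$B(s,r)=\frac{(r-s)^2(r+2s)}{3r}=\frac{r^2}3+\frac{2s^3}{3r}-s^2.$$

The next lemma shows that linear cost is the worst case.

**Lemma 6.** *Let $q=\mu$, and let $t_i=\tau(s)$ maximize $J_i$. Then $J_i(t_i)=1-s^2$ and $J_i(t_i)-J_i(\tau(r))\le B(s,r)$ for all $r>0$. Equality holds if $W$ is linear.*

**Lemma 7.** *Divide $[0,\pi/2]$ into $K$ equal closed cells. For each cell there is an $r>0$ such that $B(\sin\varphi,r)\le\tan^2\frac\pi{4K}\cdot\cos^2\varphi$ throughout the cell.*

*Proof of Theorem 3.* In a reduced contract, write $t_i=\tau(\sin\varphi_i)$ with $0<\varphi_i\le\pi/2$. Then $R=\sum_iN_i\cos^2\varphi_i$. Since $d=0$, we have $\ell_i(t)=\psi_i/\sqrt t$, and (8) shows that $\psi_i=2t_i^{3/2}W'(t_i)$ is strictly increasing in $i$.

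Given a finite set $X\subset(0,\infty)$, assign each group a period in $\tau(X)$ that maximizes $J_i$ over that set. Since $\psi_i$ is strictly increasing, these periods are ordered. By Lemma 6, the profit falls by at most

$$\sum_iN_i\min_{r\in X}B(\sin\varphi_i,r).\tag{12}$$

Taking $X$ from Lemma 7 proves (a).

For (b), fix $0<\eta<1/3$ and put $I=[\eta,\pi/2-\eta]$. Uniformly for $\varphi\in I$, as $\xi\to0$,

$$B(\sin\varphi,\sin(\varphi+\xi))=(1+O_\eta(|\xi|))\,\xi^2\cos^2\varphi.\tag{13}$$

*Upper bound.* Let $h=\pi/(2(1-3\eta)K)$, and let $U$ be uniform on $[0,1]$. Form a random set $X$ from two families:

- the points of Lemma 7, applied with $2K$ cells, whose cells are not contained in $I$;
- the points $\sin\varphi'$ with $\varphi'\in h(U+\mathbb Z)\cap(0,\pi/2)$.

Then $|X|\le(8\eta/\pi+1-3\eta)K+3\le K$ for large $K$.

For $\varphi\notin I$, the minimum in (12) is at most $\tan^2\frac\pi{8K}\cdot\cos^2\varphi$, and $\tan^2\frac\pi{8K}\sim\pi^2/(64K^2)$. For $\varphi\in I$, the offset to the nearest grid angle is uniform on $[-h/2,h/2]$. By (13), the expected minimum is at most $(1+o(1))\frac{h^2}{12}\cos^2\varphi$. Hence some realization of $X$ makes (12) at most

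$$(1+o(1))\,\frac{\pi^2R}{48(1-3\eta)^2K^2},$$

where the $o(1)$ does not depend on the contract or on $G$. Let $K\to\infty$ and then $\eta\to0$.

*Lower bound.* Take $W(t)=t$, so that $\tau(r)=r^2/3$. Apply Lemma 5 with $n$ equally spaced angles $\varphi_i$ spanning $I$, periods $t_i=\tau(\sin\varphi_i)$, and masses $N_i\propto1/\cos^2\varphi_i$. By (10) and Lemma 6,

$$\mathcal L_K\ge\inf_{|X|\le K}\frac1n\sum_i\min\Big\{1,\ \min_{r\in X}\frac{B(\sin\varphi_i,r)}{\cos^2\varphi_i}\Big\}.$$

The function $B(s,\cdot)$ decreases up to $s$ and increases afterwards. We may therefore assume $X=\sin\Phi$ with $\Phi\subset(0,\pi/2]$. The same monotonicity and (13) give a $\rho\in(0,\eta)$, depending only on $\eta$, such that the $i$th summand is at least $(1-\eta)\min\{\rho,\operatorname{dist}(\varphi_i,\Phi)\}^2$.

These functions of $\varphi$ are uniformly Lipschitz. As $n\to\infty$, their averages therefore converge to averages over $I$, uniformly in $\Phi$. The points within distance $y$ of $\Phi$ have measure at most $2Ky$. So for $K\ge|I|/(2\rho)$,

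$$\mathcal L_K\ge(1-\eta)\int_0^{|I|/(2K)}2y\Big(1-\frac{2Ky}{|I|}\Big)dy=\frac{(1-\eta)|I|^2}{12K^2}.$$

Let $K\to\infty$ and then $\eta\to0$. ∎

## 6 Conclusion

Condition (1) is needed for unimodality when $q\neq\mu$, but not for designing the contract. For every type distribution, the best $K$-item contract can be approximated to any accuracy, and it loses a fraction $O(\Lambda/K^2)$ of the unrestricted profit. For linear cost and $\varepsilon<1/32$, we determined the worst-case number of items up to an absolute constant. The sharp asymptotic constant for $q\ne\mu$ remains open.

## References

[1] Y. Wei, J. Yu, T. M. Lok, and L. Gao, "A novel mobile data contract design with time flexibility," arXiv:1806.07308, 2018.

[2] Z. Wang, L. Gao, and J. Huang, "Exploring time flexibility in wireless data plans," arXiv:1808.10569, 2018.

[3] Z. Wang, L. Gao, and J. Huang, "Multi-cap optimization for wireless data plans with time flexibility," arXiv:1905.05922, 2019.

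[4] R. Wilson, *Nonlinear Pricing*. Oxford University Press, 1993.

[5] M. Mussa and S. Rosen, "Monopoly and product quality," *Journal of Economic Theory*, vol. 18, pp. 301–317, 1978.

[6] A. C. L. Wong, "The choice of the number of varieties: Justifying simple mechanisms," *Journal of Mathematical Economics*, vol. 54, pp. 7–21, 2014.

[7] D. Bergemann, J. Shen, Y. Xu, and E. Yeh, "Nonlinear pricing with finite information," Cowles Foundation Discussion Paper 1981, 2015.

[8] D. Bergemann, E. Yeh, and J. Zhang, "Nonlinear pricing with finite information," Cowles Foundation Discussion Paper 2297, 2021.

[9] R. B. O. Kerkkamp, W. van den Heuvel, and A. P. M. Wagelmans, "Robust pooling for contracting models with asymmetric information," *European Journal of Operational Research*, 2019, doi:10.1016/j.ejor.2018.08.041.

[10] Y. Liu, M. Ma, and M. Xiao, "Two-sided screening in quality-differentiated markets," arXiv:2611.06097, 2026.

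[11] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, pp. 58–73, 1981.

[12] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Transactions on Information Theory*, vol. 44, pp. 2325–2383, 1998.

## Appendix A: Proof of Proposition 1

Since $V_\sigma<0$, the buyers form an interval $A$ with left end $0$. Since $V_{\sigma t}>0$ and $V_t>0$, the chosen period and price are nondecreasing on $A$ [1, Lemmas 1 and 2].

For a finite menu, $A$ is bounded and splits into consecutive intervals, one for each chosen item. Indifference at their endpoints gives (6). The profit is thus (7), with some values $G(\sigma_i)$ possibly replaced by left limits. It is a limit of profits of contracts in which those boundaries are moved slightly to the left. So it is at most $R_K$.

For an infinite menu, let finite sets $A_j$ increase to a countable dense subset of $A$. Choose this subset to contain all discontinuities of the period and the price, and $\max A$ if it exists. Keep only the items with positive margin $p-C(t)$ that are chosen by types in $A_j$. Let each type retain its choice if it is still available, and choose optimally otherwise. All margins are now nonnegative.

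Consider a type whose original margin is positive. If it lies in some $A_j$, it eventually retains its item. Otherwise it is an interior continuity point, and it eventually chooses an item between those of its two neighbors in $A_j$. In both cases its margin converges to the original one. Fatou's lemma and the finite case bound the original profit by $R_\infty$. ∎

## Appendix B: Proof of Proposition 2

We reverse the computation in the proof of [1, Theorem 3]. With $h=G/g$,

$$Q'(\sigma)=g(\sigma)\big(W(t')-W(t)-H(\sigma)\big),\qquad H(\sigma)=\int_t^{t'}(V_t+hV_{\sigma t})(\sigma,r)\,dr>0.$$

Moreover,

$$\partial_\sigma(V_t+hV_{\sigma t})=V_{\sigma t}\Big(1+h'-\frac h\sigma\cdot\frac{z^2(1-z^2)}{1+z^2}\Big).$$

Choose $t$ with $z(\bar\sigma,t)^2=\sqrt2-1$. The last fraction then equals $3-2\sqrt2$. Since (1) fails, the bracket is negative at $(\bar\sigma,t)$. Thus $H'(\bar\sigma)<0$ for $t'$ slightly above $t$. Choose the slope of $W$ so that $W(t')-W(t)=H(\bar\sigma)$. Then $Q'(\bar\sigma)=0$ and $Q''(\bar\sigma)>0$. ∎

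## Appendix C: Proof of Lemma 1

Suppose $N_i=0$ for some $i$. Then $P_i(t)=-G_i\int_{\sigma_{i-1}}^{\sigma_i}v(s,t)\,ds$ is nonpositive and nondecreasing. If $i=n$, delete the group. Otherwise raise $t_i$ to $t_{i+1}$ and merge the two groups.

Suppose all $N_i$ are positive. Each $P_i$ is bounded above and tends to $-\infty$ at both ends of $(0,\infty)$. We can therefore replace the periods by maximizers of $\sum_iP_i(t_i)$ subject to $t_1\le\dots\le t_n$. If two periods coincide, merge their groups. Otherwise each $t_i$ is a local maximizer of $P_i$, and hence a global one by concavity. If then $P_n(t_n)<0$, delete the last group. If not, the contract is reduced.

No step lowers the profit, so the contract never becomes empty. Each round that does not end in a reduced contract removes a boundary, so the process terminates. ∎

## Appendix D: Proof of Lemma 2

Let $\kappa^*=\kappa(\sigma_i,t_k)$ and $f(s)=\kappa^*-\kappa(s,t_k)$. Both $f$ and $\nu_k-\nu_i$ are nonpositive on $(0,\sigma_i]$ and nonnegative above $\sigma_i$. Using (8) in the first and last steps,

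$$\begin{aligned}
\kappa^*\ell_k(t_k)-W'(t_k)&=\int\nu_kf\,v(s,t_k)\,ds\ \ge\ \int\nu_if\,v(s,t_k)\,ds\\
&\ge\int\nu_if\,v(s,t_i)\,ds\\
&\ge\int\nu_i\big(\kappa^*-\kappa(s,t_i)\big)v(s,t_i)\,ds=\kappa^*\ell_i(t_i)-W'(t_i).
\end{aligned}$$

The second inequality holds because $f\le0$ on the support of $\nu_i$ and $v$ decreases in $t$. The third holds because $\kappa$ decreases in $t$. Finally, $W'$ is nondecreasing. ∎

## Appendix E: Proof of Lemma 3

Put $a=W(t_k)-W(t_i)$, $b=\ell_k(t_k)-\ell_i(t_i)$ and $\delta=t_k-t_i$. Then $a+b=c_k-c_i$, and $b\ge0$ by Lemma 2. The loss equals $a+\ell_i(t_k)-\ell_i(t_i)$. Since $\ell_i$ is decreasing, the loss is at most $a$, which proves the first bound.

Convexity gives $\delta W'(t_i)\le a\le\delta W'(t_k)$. The function $\ell_i''$ is decreasing, so (4) and (8) give

$$\ell_i(t_k)-\ell_i(t_i)\le-W'(t_i)\delta+\frac{3+\zeta_i}{4t_i}W'(t_i)\delta^2.$$

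On the support of $\nu_i$ we have $z(s,t_i)\ge z(\sigma_i,t_i)$, so $\zeta_i\ge z(\sigma_i,t_i)^2$. Lemma 2 then gives

$$W'(t_k)-W'(t_i)\le\kappa(\sigma_i,t_i)\,b\le\frac{1+\zeta_i}{2t_i}\,b.$$

Combining these estimates with $\delta\le a/W'(t_i)$, the loss is at most

$$\frac{2(1+\zeta_i)ab+(3+\zeta_i)a^2}{4t_iW'(t_i)}\le\frac{3(3+\zeta_i)}{4u_i}(a+b)^2.\qquad∎$$

## Appendix F: Proof of Lemma 4

If $d=0$, then $\zeta_i=0$ and the claim is immediate. Let $d>0$, and put $b_i=(e+\theta)\max\{1,1/u_i\}$. For all $z\ge0$,

$$z^2\le4\ln b_i+\frac4{eb_i}\,e^{z^2/4}\,\mathbf 1_{z\ge2}.$$

For $z<2$ this follows from $\ln b_i\ge1$. For $z\ge2$ it follows from $\ln r\le r/e$ at $r=e^{z^2/4}/b_i$.

At the point $(s,t_i)$,

$$\frac{\kappa v}{W'(t_i)}=\frac{3\theta}{2u_i}\cdot\frac{(1+z^2)e^{-z^2/2}}{\sqrt{2\pi}\,s\,z}.$$

We have $b_i\ge\theta/u_i$, and $(1+z^2)e^{-z^2/4}\le5/e$ for $z\ge2$. Since $30/(e^2\sqrt{2\pi})<2$, equation (8) yields

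$$\zeta_i\le4\ln b_i+2\int\nu_i(s)\,\frac{\mathbf 1_{z\ge2}}{z}\,\frac{ds}s,\qquad z=z(s,t_i).\tag{14}$$

Let $t_*$ solve $3t_*W'(t_*)=1$, and put $y=y(s)=d\sqrt{t_*}/s$. Because $W'$ is nondecreasing, $u_i\le t_i/t_*$ when $t_i\le t_*$, and $u_i\ge t_i/t_*$ otherwise. Hence $\omega_i\le\min\{z/y,y/z\}$, and

$$\omega_i\,\frac{\mathbf 1_{z\ge2}}z\le\min\Big\{\frac1y,\frac y4\Big\}.\tag{15}$$

The right side does not depend on $i$, and its integral against $ds/s$ over $(0,\infty)$ equals $1$.

For $s\in(\sigma_{k-1},\sigma_k]$, monotonicity of the $c_i$ gives

$$\sum_iN_i(1-c_i)\nu_i(s)=G_k(1-c_k)+\sum_{i>k}N_i(1-c_i)\le R.\tag{16}$$

For $s>\sigma_n$ the sum is zero. Multiply (14) by $N_i(1-c_i)\omega_i$ and sum over $i$. By (15) and (16), the integral terms contribute at most $2R$.

Finally, $\sqrt u\ln(1/u)\le2/e$ gives $\omega_i(3+4\ln b_i)\le3+4\Lambda+8/e$. The sum in the lemma is therefore at most $(5+8/e+4\Lambda)R\le12\Lambda R$. ∎

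## Appendix G: Proof of Lemma 5

With $W(t)=t$, the condition $P_i'(t_i)=0$ reads

$$G_iV_t(\sigma_i,t_i)=N_i+G_{i-1}V_t(\sigma_{i-1},t_i),\qquad G_i=N_1+\dots+N_i.$$

The function $V_t$ increases continuously from $0$ to $\infty$ in $\sigma$, and it decreases in $t$. For $i=1$, solve $V_t(\sigma_1,t_1)=1$. If $V_t(\sigma_{i-1},t_{i-1})\le1$, then $V_t(\sigma_{i-1},t_i)<1$. The equation then has a solution with

$$V_t(\sigma_{i-1},t_i)<V_t(\sigma_i,t_i)\le1.$$

This constructs increasing types for which each $t_i$ maximizes $J_i$.

Let $z=z(\sigma_i,t_i)$. If $d>0$, then $V_t(\sigma_i,t_i)\le1$ and $t_i<1$ give

$$\theta\le2\sqrt{2\pi}\,z\,e^{z^2/2}\le4e^{z^2},$$

where we used $z\le e^{(z^2-1)/2}$. Hence $\Lambda\le2+z^2$, which also holds when $d=0$. For $s\le\sigma_i$ and $t\le1$, it follows that

$$\kappa(s,t)\ge\frac12+\frac{z^2}{2t_i}\ge\frac\Lambda4=:b.$$

Together with $\kappa(s,t_i)\ge1/(2t_i)$ and (8), this proves (i).

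Let $f=-\ell_i'$. Then $J_i'=f-1$ and $f(t_i)=1$, and (4) gives $f'\le-bf$ on $(0,1]$. Hence $|J_i'(t)|\ge1-e^{-b|t-t_i|}$ on $(0,1]$. Since $J_i$ is concave, the loss in (ii) is at least

$$\int_0^\delta(1-e^{-br})\,dr\ge\frac\delta2(1-e^{-b\delta})\ge\frac\delta4\min\{1,b\delta\}.\qquad∎$$

## Appendix H: Proof of Lemma 6

Let $\psi(y)=2\tau(y)^{3/2}W'(\tau(y))$. The function $t\mapsto W(t)+\psi(y)/\sqrt t$ has the unique minimizer $\tau(y)$ and the minimum $y^2$. By (8), $\ell_i(t)=\psi(s)/\sqrt t$, so $J_i(t_i)=1-s^2$.

By the envelope theorem, the minimum has derivative $1/\sqrt{\tau(y)}$ with respect to $\psi$. Hence $\psi'(y)=2y\sqrt{\tau(y)}$, and

$$J_i(t_i)-J_i(\tau(r))=r^2-s^2-\frac{\psi(r)-\psi(s)}{\sqrt{\tau(r)}}=\int_s^r2y\Big(1-\sqrt{\frac{\tau(y)}{\tau(r)}}\Big)dy.$$

The function $W(t)/t+2W'(t)$ is nondecreasing, so $\tau(y)/y^2$ is nonincreasing. Thus $\sqrt{\tau(y)/\tau(r)}$ is at least $y/r$ for $y\le r$, and at most $y/r$ for $y\ge r$. For either order of $s$ and $r$, the integral is at most

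$$\int_s^r2y(1-y/r)\,dy=B(s,r).$$

If $W$ is linear, then $\tau(y)/y^2$ is constant and equality holds. ∎

## Appendix I: Proof of Lemma 7

Let $\delta=\pi/(4K)$, and let the cell be $[\varphi_-,\varphi_+]$, of length $2\delta$. Put $s_\pm=\sin\varphi_\pm$ and $a_\pm=\tan\delta\cos\varphi_\pm$. Then $a_->a_+\ge0$, and the sum-to-product formulas give $a_-+a_+=s_+-s_-$.

We have $B(s_+,s_+)=0$ and $B(s_+,s_+-a_+)\ge a_+^2$. So there is an $r\in[s_+-a_+,s_+]$, necessarily positive, with $B(s_+,r)=a_+^2$. Put $a=r-s_-$ and $b=s_+-r$, so that $a\ge a_-\ge a_+\ge b\ge0$. Using $\sqrt{1+y}\le1+y/2$,

$$\sqrt{B(s_-,r)}+\sqrt{B(s_+,r)}=a\sqrt{1-\frac{2a}{3r}}+b\sqrt{1+\frac{2b}{3r}}\le a+b+\frac{b^2-a^2}{3r}\le a_-+a_+.$$

Hence $B(s_-,r)\le a_-^2$, and the claim holds at both ends of the cell.

Finally,

$$B(s,r)-(1-s^2)\tan^2\delta=\frac{r^2}3-\tan^2\delta+\frac{2s^3}{3r}-(1-\tan^2\delta)s^2.$$

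Since $\tan\delta\le1$, this is a convex function of $s^3$. It is nonpositive at $s_-$ and $s_+$, and therefore between them. ∎
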